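# On Dynamic Pricing with Dependent Covariates and Limited Inventory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices several products over $T$ periods, learns how demand depends on prices and covariates, and draws on $k$ resources that cannot be replenished. Existing regret bounds for this problem assume independent covariates and charge for their total distribution shift, which is of order $T$ even for a weekly cycle. We give a bid-price algorithm that converts any unconstrained pricing algorithm into a constrained one. Its regret is at most $3/2$ times the unconstrained regret plus, up to logarithmic and $k$-dependent factors,
$$\max_{n\le T,\ 0\le u\le1}\ \{\omega(n)u-nh(u)\}.$$
Here $\omega(n)$ measures the fluctuation of the covariates over $n$ consecutive periods, and $h$ measures the growth of the dual function around its minimum. The algorithm knows neither function. It needs no independence, concavity or non-degeneracy, and it changes the bid prices only $O(k\log^2T)$ times. We prove a lower bound of the same form, which holds even when demand is known. For generalized linear demand with $d$ covariates, the regret is $\tilde O(\sqrt{dT}+\omega(T))$ in general and $\tilde O(\sqrt{dT}+\max_n\omega(n)^2/n)$ under quadratic growth.

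## 1 Introduction

This paper studies how to price a fixed stock when demand depends on observable covariates and must be learned while selling. Performance is measured by regret against a seller who knows the demand function and all the covariates in advance.

Wang, Talluri and Li (2021), henceforth WTL, showed that with unlimited stock the covariates need no statistical structure. With limited stock they assumed independent covariates $X_t\sim P_t$ and obtained regret $\tilde O(d\sqrt T+\mathcal W_T)$. The term $\mathcal W_T$ sums the Wasserstein distances from each $P_t$ to the average distribution. Their reasons for dropping the i.i.d. assumption include serial correlation, peer effects and seasonality. With inventory, the first two violate independence, and the third makes $\mathcal W_T$ linear in $T$. This leaves open what such covariates really cost.

Known regret bounds under inventory constraints are mainly of three kinds:

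1. Demand is learned, and the covariates are i.i.d., or independent with a small total shift.
2. The covariates may be mixing or periodic, but the demand of each arriving customer is known.
3. The regret is below $\sqrt T$, but the arrivals are i.i.d. and the dual problem satisfies a growth condition.

We obtain one bound that covers learning, dependence and growth together. Our contributions are the following.

- **A reduction to unconstrained pricing** (Theorem 1). It holds for any network, demand model and covariate sequence. The costs of learning and of non-stationarity add.
- **The cost of dependence** (Theorems 2 and 3). We give upper and lower bounds in terms of $\omega$ and $h$. They match up to logarithms, for fixed $k$, whenever $h$ is zero or a power $u^\gamma$ with $\gamma>1$. A single algorithm attains all of these rates.
- **Consequences for the model of WTL** (Corollary 2). Regret $\tilde O(\sqrt{dT})$ survives seasonal cycles of length up to $\sqrt{dT}$. Under quadratic growth it also survives mixing times up to $\sqrt{dT}$, long memory with Hurst exponent up to $3/4$, and drifts of size $(d/T)^{1/4}$.

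Dual gradient descent, the method used by WTL, cannot attain these rates with any constant step size (Proposition 1).

Section 2 states the problem, and Section 3 gives the algorithm and the reduction. Section 4 treats dependent covariates, Section 5 treats generalized linear demand, and Section 6 concludes. All proofs are in the appendix.

### 1.1 Literature Review

| Covariates | $\omega(n)$ | Earlier bound without growth | Ours, any instance | Ours, quadratic growth |
|---|---|---|---|---|
| i.i.d. or random order | $\sqrt n$ | $\sqrt T$ | $\sqrt T$ | $1$ |
| Seasonal, period $q$ | $\sqrt n+\min(n,q)$ | $T$ (WTL); $\sqrt{qT}$ (†) | $\sqrt T+q$ | $q$ |
| Mixing time $q$ | $\min(n,\sqrt{qn})$ | $\sqrt{qT}$ (†) | $\sqrt{qT}$ | $q$ |
| Long memory, $\frac12<H<1$ | $n^H$ | — | $T^H$ | $T^{2H-1}$ |
| Drift of size $\delta$ | $\sqrt n+\delta n$ | $\sqrt T+\delta T$ (WTL) | $\sqrt T+\delta T$ | $1+\delta^2T$ |

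*Table 1. Regret beyond the cost of learning, omitting logarithms and powers of $k$. Each entry in the last two columns is optimal over the covariate processes with that $\omega$. (†) Balseiro, Lu and Mirrokni (2023), with known demand and a step size tuned to $q$.*

Pairing a learner with a dual algorithm is standard for i.i.d. contexts (Agrawal and Devanur 2016; Slivkins, Sankararaman and Foster 2023). The measure $\mathcal W_T$ is due to Jiang, Li and Zhang (2020), and it remains in use in recent work such as Wang and Jiang (2026). The lower bounds of order $\mathcal W_T$ in this literature concern the worst sequence with a given $\mathcal W_T$, so they are consistent with our results.

Fast rates for i.i.d. arrivals and known demand are not new. Li and Ye (2022) obtain polylogarithmic regret under a second-order condition. Besbes, Kanoria and Kumar (2024) identify a spectrum of polynomial rates, which our formula reproduces with $\omega(n)\asymp\sqrt n$ and $h(u)\asymp u^{2+\beta}$. Miao and Wang (2024) use few dual updates when there are no covariates and the dual is smooth and strongly convex. They mention cutting planes as a possible route for nonsmooth duals.

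Our algorithm draws on continuous exponential weights (Hazan, Agarwal and Kale 2007) and on the accuracy certificates of cutting-plane methods (Nemirovski, Onn and Rothblum 2010). To our knowledge, its regularizer, which is built from past sales and fades as the horizon ends, is new.

## 2 Problem Setup

There are $m$ products and $k$ resources with initial inventory $C\in\mathbb R_+^k$. The matrix $A\in\{0,1\}^{k\times m}$ records which resources each product uses, and it has no zero column.

In period $t$ the seller sees a covariate $x_t$ in an arbitrary space and posts prices $p_t\in\mathcal P$. She then observes requests $D_t\in\mathbb R^m_+$ and may fill any part of them that the remaining stock allows. Unfilled requests are still observed; Proposition 2 treats the case where the process ends at the first stock-out.

**Assumption 1 (Boundedness).** $\mathcal P\subseteq[0,1]^m$, $\|AD_t\|_1\le1$ and $\|C\|_1\le T$.

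**Assumption 2 (Demand).** Given the whole covariate sequence, the past and $p_t$, the mean of $D_t$ is $\bar D(x_t,p_t)$, where $\bar D$ is unknown.

For bounded prices and demand, Assumption 1 is a choice of units. Assumption 2 makes the covariates exogenous. It puts no restriction on their joint law or on the shape of $\bar D$.

**Performance measure.** Let $\mathrm{OPT}(x_1,\dots,x_T)$ be the largest expected revenue of a policy that knows $\bar D$ and all the covariates. The regret is
$$\mathrm{Reg}_T=\mathbb E[\mathrm{OPT}-\text{revenue}].$$

For a vector of bid prices $\mu\in\mathcal M=[0,1]^k$, define the best expected margin
$$\phi(x,\mu)=\sup_{p\in\mathcal P}\ (p-A^\top\mu)_+^\top\bar D(x,p).$$
It lies in $[0,1]$ and is 1-Lipschitz in $\mu$ for $\|\cdot\|_\infty$. The revenue of any feasible policy is at most $\mu^\top C+\sum_t(p_t-A^\top\mu)_+^\top D_t$. Hence
$$\mathrm{OPT}\le\mu^\top C+\sum_{t=1}^T\phi(x_t,\mu)\qquad\text{for all }\mu\in\mathcal M. \tag{1}$$

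A *learner* is a pricing algorithm that ignores inventory. It receives $x_t$ and unit costs $A^\top\mu_t$, posts $p_t$ and observes $D_t$. Its regret is
$$R=\sum_{t=1}^T\varepsilon_t,\qquad \varepsilon_t=\phi(x_t,\mu_t)-(p_t-A^\top\mu_t)_+^\top\bar D(x_t,p_t)\ge0 .$$
Any contextual bandit algorithm for adaptively chosen contexts can serve, with $(x_t,\mu_t)$ as the context. For example, if $\mathcal P$ is finite and $\bar D$ lies in a finite class $\mathcal F$, the algorithm of Foster and Rakhlin (2020) has $\mathbb ER=\tilde O(\sqrt{|\mathcal P|T\log|\mathcal F|})$.

Throughout, $I$ denotes an interval of periods, and $\tilde O$ hides powers of $k$ and $\log T$.

## 3 Bid Prices with Few Updates

### 3.1 Algorithm

The algorithm compares consumption with a fixed plan $b_1,\dots,b_T\in\mathbb R_+^k$, where $\|b_t\|_1\le1$ and $\sum_tb_t=C$. It also takes a number $K\ge1$. **Unless stated otherwise, $b_t=C/T$ and $K=3$.** We use the following constants, which are not optimized:
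$$c_0=34,\qquad w=\frac1{14c_0K},\qquad k'=48c_0k,\qquad M=\frac{1792\,c_0^3\,k\log(eT)}{w^2}.$$

**Algorithm 1.** Start with the functions $L_1=\Psi_1=0$ on $\mathcal M$, the threshold $\eta_1=2$, and $N_1=T$ remaining periods. For blocks $j=1,2,\dots$:

1. Set $\tau_j=64c_0^2\eta_j/w$. Let $\rho_j$ be the density on $\mathcal M$ proportional to $\exp(-(L_j+\Psi_j)/\tau_j)$, and let $\nu_j$ be its mean.

2. In each period of the block, set $\mu_t=\nu_j$ and post the learner's prices $p_t$. Accept the requests for each product $i$ with $p_{t,i}\ge(A^\top\mu_t)_i$, and fill them as far as stock allows. Let $y_t\in\mathbb R^k_+$ be the resources that the accepted requests require.

3. Let $n$ be the current length of the block, and let
$$\ell(\mu)=(\mu-\nu_j)^\top\sum_{t\text{ in the block so far}}(b_t-y_t).$$
If $N_j<k'$, the block is *final* and runs to the horizon. Otherwise it ends as soon as one of the following holds:
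$$\text{(a) }\ \mathbb E_{\rho_j}|\ell|\ge\eta_j,\qquad \text{(b) }\ n\Psi_j(\nu_j)/N_j\ge\eta_j,\qquad \text{(c) }\ n\ge N_j/k' .$$

4. Write $I_j$ for the completed block and $n_j,\ell_j$ for the last values of $n,\ell$. Update
$$N_{j+1}=N_j-n_j,\qquad L_{j+1}=L_j+\ell_j,\qquad \Psi_{j+1}=\Big(\frac{N_{j+1}}{N_j}\Big)^2\Psi_j+w\,(\ell_j)_+ .$$
Set $\eta_{j+1}=(1+1/M)\eta_j$ if (a) or (b) holds, and $\eta_{j+1}=\eta_j$ otherwise.

The affine function $L_j$ records how far consumption is from the plan. The convex function $\Psi_j$ records how demand has responded to bid prices. A block that sold too slowly penalizes higher bid prices, and a block that sold too fast penalizes lower ones.

When there is strong evidence on both sides, a small change of bid price can repair an imbalance later, so the algorithm need not react to it now. This evidence is discounted as the time left for repairs runs out.

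The density $\rho_j$ is log-concave. For one resource it is piecewise exponential, and all the integrals have closed forms. For general $k$ they can be approximated in polynomial time by log-concave sampling; our analysis treats them as exact.

### 3.2 Regret Analysis

With $J$ switches, the worst-case regret of online linear optimization is of order $T/\sqrt J$ (Chen, Yu, Lawrence and Karbasi 2020). The usual primal-dual analysis therefore fails for Algorithm 1. The next lemma replaces it. It charges the linear regret to the penalties incurred at the bid prices actually used.

**Lemma 1.** *Let the $y_t$ be any vectors with $\|b_t-y_t\|_1\le2$, and let $J$ be the number of non-final blocks. Then $J+1\le3M\log(eT)$, and*
$$\min_{\mu\in\mathcal M}\sum_{j=1}^{J+1}\ell_j(\mu)\ \ge\ -M-7c_0S,\qquad\text{where } S=\sum_{j=1}^J\frac{n_j}{N_j}\Psi_j(\nu_j).$$

Let $\bar y_t$ be the conditional mean of $y_t$ once $p_t$ is posted, and let $\xi_t=y_t-\bar y_t$. The dual function of an interval is
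$$\Lambda_I(\mu)=\sum_{t\in I}\big[\phi(x_t,\mu)+\mu^\top(b_t-\xi_t)\big].$$
Our main theorem asks only that these functions have a common shape, up to a factor $K$ and an additive slack.

**Theorem 1 (Reduction).** *Let $\mu^\circ\in\mathcal M$ depend only on the covariates. Let $\psi:\mathcal M\to[0,\infty)$ and $G,e_1,\dots,e_T\ge0$ be possibly random. Suppose that almost surely, for all $I$ and $\mu$,*
$$|I|\psi(\mu)-G-\sum_{t\in I}e_t\ \le\ \Lambda_I(\mu)-\Lambda_I(\mu^\circ)\ \le\ K|I|\psi(\mu)+G+\sum_{t\in I}e_t. \tag{2}$$
*Then, under Assumptions 1 and 2 and with any learner, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le\frac32\,\mathbb ER+2\sum_{t=1}^T\mathbb Ee_t+O\big(K^2k\log^2(eT)\big)\,(1+\mathbb EG).$$

The algorithm does not know $\mu^\circ$, $\psi$, $G$ or the $e_t$, so the bound holds for the best choice of them. Every instance satisfies (2) for some $G$. The following corollary gives three useful choices.

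**Corollary 1.**

*(a) For an arbitrary covariate sequence, $\mathrm{Reg}_T\le\frac32\mathbb ER+\tilde O(\sqrt T+\Delta)$, where*
$$\Delta=\max_{t\le T}\ \sup_{\mu\in\mathcal M}\ \Big|\sum_{s\le t}\phi(x_s,\mu)-\frac tT\sum_{s\le T}\phi(x_s,\mu)\Big| .$$

*(b) If the covariates are independent and every $\phi(\cdot,\mu)$ is $L$-Lipschitz, then $\mathrm{Reg}_T\le\frac32\mathbb ER+4L\mathcal W_T+\tilde O(\sqrt T)$.*

*(c) For an arbitrary covariate sequence, suppose that some $\mu^\circ$, $y_t^*$ and $\kappa>0$ satisfy*
$$\kappa\|\mu-\mu^\circ\|_2^2\le\phi(x_t,\mu)-\phi(x_t,\mu^\circ)+(\mu-\mu^\circ)^\top y_t^*\le K_0\kappa\|\mu-\mu^\circ\|_2^2$$
*for all $t$ and $\mu$. Then, with $K=2K_0+1$ and any plan,*
$$\mathrm{Reg}_T\le\tfrac32\mathbb ER+\tilde O\big(K^2(1+(1+\mathcal V)/\kappa)\big),\qquad \mathcal V=\max_I\frac1{|I|}\Big\|\sum_{t\in I}(b_t-y_t^*)\Big\|_2^2 .$$

In part (a), deviations of opposite sign cancel. Two distinct covariates that alternate have $\mathcal W_T=\Theta(T)$ but $\Delta\le2$. Part (b) recovers the dependence on $\mathcal W_T$ found by WTL.

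Part (c) applies to strong trends such as a product life cycle. When $\mu^\circ$ is the optimal bid price in hindsight, $y_t^*$ is the corresponding sales curve. The seller then needs only a forecast of that curve, and the forecast error enters quadratically.

The standard dual update does not give these guarantees.

**Proposition 1.** *Consider one product with known, deterministic demand and $C=T/2$. Suppose prices maximize the margin at the bid price*
$$\mu_{t+1}=\mathrm{Proj}_{[0,1]}\big(\mu_t+\eta(y_t-\tfrac12)\big),\qquad\mu_1=0.$$
*For every $\eta\in(0,1]$ and every even $q\ge8$ dividing $T$, some covariate sequence of period $q$ causes regret at least $\sqrt{qT}/256$.*

On these sequences $R=0$, $\xi_t=0$ and $\Delta\le q$, so Theorem 1 gives regret $O(q\log^2T)$ for Algorithm 1.

Finally, the reduction extends to the stopping convention of bandits with knapsacks.

**Proposition 2.** *Suppose that selling stops when the first resource is exhausted. Let $c_{\min}=\min_iC_i/T>0$, and choose the monetary unit so that all prices are at most $c_{\min}/4$. With $K=4/c_{\min}$, Theorem 1 holds for every $\mu^\circ\in[0,c_{\min}/4]^k$, and (2) is needed only up to the stopping time.*

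Raising a bid price above the highest price does not change $\phi$. So the dual minimizers used in Corollary 1(a,b) and Theorem 3 always lie in this box.

## 4 Pricing with Dependent Covariates

### 4.1 Model

We describe dependence by the size of the fluctuations at each time scale. A *profile* is a nondecreasing function $\omega$ such that $\omega(n)/n$ is nonincreasing and $4\sqrt n\le\omega(n)\le4n$.

**Definition 1 (Fluctuation).** The covariates have profile $\omega$ around a distribution $P$ if, for every $I$, every measurable $f$ with values in $[0,1]$ and every $a>0$,
$$\mathbb P\Big(\Big|\sum_{t\in I}\big(f(X_t)-\mathbb E_Pf\big)\Big|>a\,\omega(|I|)\Big)\le2e^{-a^2/2}.$$

Deterministic sequences are allowed. Appendix A.2 verifies the examples in Table 1.

**Definition 2 (Growth).** Let $\bar\lambda(\mu)=\mathbb E_P\,\phi(X,\mu)+\mu^\top C/T$. Let $h:[0,1]\to[0,\infty)$ be continuous and convex with $h(0)=0$. The instance has growth $h$ if some minimizer $\mu^\circ$ of $\bar\lambda$ satisfies
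$$\bar\lambda(\mu)-\bar\lambda(\mu^\circ)\ge h(\|\mu-\mu^\circ\|_\infty)\qquad\text{for all }\mu\in\mathcal M .$$

Every instance has growth $h=0$. Quadratic growth, $h(u)=\kappa u^2$, holds when average consumption responds at a linear rate to a change in bid prices. Define
$$\Gamma(\omega,h)=\max_{1\le n\le T,\ 0\le u\le1}\{\omega(n)u-nh(u)\}.$$
This is the cost of absorbing a demand surprise of size $\omega(n)$ within the last $n$ periods, at the worst scale $n$. No policy can avoid it.

**Theorem 2 (Regret Lower Bound).** *Let $T$ be a multiple of 4 and let $\omega$ be a profile. In each case below there are a one-product instance with known, deterministic demand and two covariate sequences with profile $\omega$. Every policy suffers the stated regret on one of the two.*

*(a) For every $\frac18$-Lipschitz $h$, there is an instance of growth $h$ with regret at least $\frac18\Gamma(\omega/32,h)-\frac12$.*

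*(b) With linear demand and two-dimensional covariates, there is an instance with regret $\Omega(\omega(T))-O(1)$. There is also one of growth $u^2/8$ with regret $\Omega(\max_n\omega(n)^2/n)-O(1)$.*

### 4.2 Regret Analysis

**Theorem 3 (Regret Upper Bound).** *Suppose that Assumptions 1 and 2 hold, the covariates have profile $\omega$, and the instance has growth $h$. Let $a=\sqrt{2(k+3)\log(4T)}$. With any learner, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le\frac32\,\mathbb ER+O\big(k\log^2(eT)\big)\big(\Gamma(6a\omega,h)+a\big).$$

We compare this with Theorem 2. For $h=0$ we have $\Gamma(\omega,0)=\omega(T)$. For $h(u)=\kappa u^\gamma$ with $\gamma>1$, rescaling $u$ gives
$$\Gamma(s\omega,h)\le s^{\gamma/(\gamma-1)}\,\Gamma(\omega,h)\qquad\text{for } s\ge1 .$$
In both cases the two theorems match up to powers of $k$ and $\log T$. For $\gamma=2$ we have $\Gamma\le\max_n\omega(n)^2/(4\kappa n)$, which gives the last column of Table 1.

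## 5 Generalized Linear Demand

We now return to the model of WTL, with bounded demand. There is one product and one resource, and $\mathcal P=[\underline p,1]$. Mean demand is
$$\bar D(x,p)=g(z^\top\theta^*),\qquad z=(x,px)\in\mathbb R^{2d}.$$

**Assumption 3 (Link function).** $\|z\|_2\le1$ and $\|\theta^*\|_2\le\bar\theta$. The link $g$ is known and satisfies $0<\underline g\le g'\le\bar g$ on $[-\bar\theta,\bar\theta]$.

The next proposition combines two standard tools: the online Newton step (Hazan, Agarwal and Kale 2007) and inverse-gap weighting on a reweighted spanner (Abe and Long 1999; Zhu, Foster, Langford and Mineiro 2022). We include it so that the result is self-contained.

**Proposition 3.** *Under Assumptions 1–3, there is a learner with $\mathbb ER=O(\sqrt{dT\log(eT)})$ for arbitrary covariates and adaptively chosen bid prices. The constant depends only on $\underline g$, $\bar g$ and $\bar\theta$.*

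This learner never prices below the bid price, and nothing after the stock-out affects revenue. So it does not need to observe unfilled requests. Combining it with Theorem 3 gives the following.

**Corollary 2.** *Under Assumptions 1–3, a single policy has regret*
$$\tilde O\big(\sqrt{dT}+\omega(T)\big)$$
*for every covariate process with profile $\omega$. If the instance has growth $\kappa u^2$, the same policy has regret*
$$\tilde O\Big(\sqrt{dT}+\max_{n\le T}\frac{\omega(n)^2}{\kappa n}\Big).$$

In both bounds the dependence on $\omega$ is necessary, by Theorem 2(b). The first term has the order of the lower bounds for unlimited stock in Xu and Wang (2024) and Zhao, Jiang and Yu (2024). Neither bound involves an eigenvalue of the covariates.

## 6 Conclusion

Limited inventory does not require independent covariates. The seller pays for learning as if stock were unlimited. Separately, she pays for the worst demand surprise that can arrive too late to be absorbed cheaply.

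Our bounds are minimax over the classes defined by $\omega$ and $h$, and individual instances may be easier. We have not determined the best powers of $k$ and $\log T$. The constants in Algorithm 1 were chosen for the proof and would need tuning in practice.

## A Appendix for Proofs

### A.1 Proofs for Section 3

We use the norm $\|Z\|_\star=\inf\{s>0:\mathbb Ee^{|Z|/s}\le2\}$. By Jensen's inequality,
$$\log\mathbb Ee^{|Z|}\le\|Z\|_\star\qquad\text{whenever }\|Z\|_\star\le1. \tag{3}$$

**Lemma 2.** *Let $L$ be affine and let $\Psi\ge0$ be continuous and convex on $\mathcal M$. Let $\rho\propto e^{-(L+\Psi)/\tau}$ have mean $\nu$. Under $\rho$:*

*(i) every affine function $f$ satisfies $\|f\|_\star\le c_0\mathbb E|f|$;*

*(ii) $\|\Psi\|_\star\le3c_0(\Psi(\nu)+k\tau)$.*

*Proof.* (i) The law of $f$ is log-concave. The inequality of Borell (1974) states that, if $\vartheta=\mathbb P(|f|\le r)$, then
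$$\mathbb P(|f|>sr)\le\vartheta\Big(\frac{1-\vartheta}{\vartheta}\Big)^{(s+1)/2}\qquad\text{for } s\ge1 .$$
Take $r=9\mathbb E|f|$, so that $\vartheta\ge8/9$. Then $\mathbb P(|f|>v)\le e^{1-v/r}$ for all $v\ge0$. Integrating gives $\mathbb E\exp\big(|f|/(34\,\mathbb E|f|)\big)\le1+9e/25<2$.

(ii) Let $F=L+\Psi$, let $\mu'$ minimize $F$, and put $U=(F-F(\mu'))/\tau$. For $0<s<1$, convexity gives $U(\mu'+(1-s)(\mu-\mu'))\le(1-s)U(\mu)$. A change of variables then yields the familiar bound
$$\mathbb Ee^{sU}\le(1-s)^{-k}.$$
Letting $s\to0$ gives $\mathbb EU\le k$, and taking $s=1/(2k)$ gives $\|U\|_\star\le2k$.

Now $\Psi=\tau U+f$, where $f=F(\mu')-L$ is affine. We have $\mathbb Ef=f(\nu)\le\Psi(\nu)$ and $f\ge-\tau U$. Therefore $\mathbb E|f|\le\Psi(\nu)+2k\tau$. By (i),
$$\|\Psi\|_\star\le2k\tau+c_0(\Psi(\nu)+2k\tau)\le3c_0(\Psi(\nu)+k\tau).\qquad\square$$

**Proof of Lemma 1.**

*Step 1: elementary bounds.* For $j\le J$, rule (c) and $N_j\ge k'$ give $n_j\le2N_j/k'$. In particular $N_{j+1}\ge N_j/2$. Unrolling the update gives
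$$\Psi_j=w\sum_{i<j}(N_j/N_{i+1})^2(\ell_i)_+ .$$
The weights satisfy
$$\sum_{i<j}\frac{n_iN_j}{N_{i+1}^2}\le2N_j\sum_{i<j}\Big(\frac1{N_{i+1}}-\frac1{N_i}\Big)\le2,\qquad \sum_{j>i}\frac{n_jN_j}{N_{i+1}^2}\le\sum_{j>i}\frac{n_j}{N_{i+1}}\le1. \tag{4}$$
Since $|\ell_i|\le2n_i$, it follows that
$$0\le\Psi_j\le4wN_j\le2N_j. \tag{5}$$

The left sides of rules (a) and (b) thus grow by at most $2\le\eta_j$ per period. Writing $\sigma_j=\mathbb E_{\rho_j}|\ell_j|$, we obtain for $j\le J$
$$\sigma_j\le2\eta_j,\qquad n_j\Psi_j(\nu_j)/N_j\le2\eta_j. \tag{6}$$

Rules (a) and (b) can hold only while $\eta_j\le2T$, so they end at most $1+2M\log T$ blocks. Since $\sum_jn_j/N_j\le\log(eT)$, rule (c) ends at most $k'\log(eT)$ blocks. Hence $J+1\le3M\log(eT)$.

*Step 2: one block.* Let $F_j=L_j+\Psi_j$ and
$$\Phi_j=-\tau_j\log\int_{\mathcal M}e^{-F_j/\tau_j}\,d\mu,\qquad\text{so that }\Phi_1=0.$$
Because $\mathcal M$ has volume one, the expression $-\tau\log\int e^{-F/\tau}$ is nondecreasing in $\tau$. Also $\tau_{j+1}\ge\tau_j$.

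Put $\beta_j=1-(N_{j+1}/N_j)^2\le2n_j/N_j$. Then
$$F_{j+1}-F_j=\ell_j+w(\ell_j)_+-\beta_j\Psi_j .$$
Let $Z_1=2(\ell_j+w(\ell_j)_+)/\tau_j$ and $Z_2=2\beta_j\Psi_j/\tau_j$. With expectations taken under $\rho_j$, the Cauchy–Schwarz inequality gives
$$\Phi_{j+1}-\Phi_j\ge-\tau_j\log\mathbb Ee^{(Z_2-Z_1)/2}\ge-\frac{\tau_j}2\log\mathbb Ee^{-Z_1}-\frac{\tau_j}2\log\mathbb Ee^{Z_2}.$$

Consider the first term. Since $\nu_j$ is the mean of $\rho_j$, we have $\mathbb E\ell_j=0$ and $\mathbb E(\ell_j)_+=\sigma_j/2$. Hence $\mathbb EZ_1=w\sigma_j/\tau_j$.

By Lemma 2(i) and (6), $\|Z_1\|_\star\le\epsilon:=4c_0\sigma_j/\tau_j\le1$. Comparing power series shows that $\mathbb E(e^{|Z_1|}-1-|Z_1|)\le\epsilon^2$. So $\mathbb Ee^{-Z_1}\le1-\mathbb EZ_1+\epsilon^2$. Using (6) and the definition of $\tau_j$,
$$-\frac{\tau_j}2\log\mathbb Ee^{-Z_1}\ge\frac{w\sigma_j}2-\frac{8c_0^2\sigma_j^2}{\tau_j}\ge\frac{w\sigma_j}4 .$$

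For the second term, Lemma 2(ii) and Step 1 give
$$\|Z_2\|_\star\le\frac{12c_0n_j}{N_j\tau_j}\big(\Psi_j(\nu_j)+k\tau_j\big)\le\frac{24c_0\eta_j}{\tau_j}+\frac{24c_0k}{k'}\le1 .$$
Applying (3), we conclude that
$$\Phi_{j+1}-\Phi_j\ge\frac{w\sigma_j}4-6c_0\frac{n_j}{N_j}\big(\Psi_j(\nu_j)+k\tau_j\big). \tag{7}$$

*Step 3: summation.* The sum of $\eta_j$ over the blocks in which (a) or (b) holds equals $M(\eta_{J+1}-2)$. By those two rules, this sum is at most $\sum_j\sigma_j+S$. Summing (7) therefore gives
$$\Phi_{J+1}\ge\frac{wM}4(\eta_{J+1}-2)-7c_0S-6c_0k\tau_{J+1}\log(eT).$$

The convex function $F_{J+1}$ varies by at most $6T$ on $\mathcal M$. Shrink $\mathcal M$ by the factor $1/T$ toward a minimizer. On the resulting cube, $F_{J+1}\le\min F_{J+1}+6$. Hence
$$\Phi_{J+1}\le\min F_{J+1}+6+k\tau_{J+1}\log T .$$

Both $\Psi_{J+1}$ and $|\ell_{J+1}|$ are at most $2k'$. Combining these bounds,
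$$\min_\mu\sum_{j=1}^{J+1}\ell_j(\mu)\ge\frac{wM}4\eta_{J+1}-7c_0k\tau_{J+1}\log(eT)-7c_0S-\frac{wM}2-6-4k' .$$
The first two terms cancel by the choice of $M$, and $wM/2+6+4k'\le M$. $\square$

**Proof of Theorem 1.** Let $\bar r_t$ be the conditional mean value of the requests accepted in period $t$.

An accepted request is unfilled only if it uses an exhausted resource. For an exhausted resource $i$, the total unfilled quantity that uses $i$ is $\sum_ty_{t,i}-C_i$. Prices are at most one, so the expected revenue is at least $\mathbb EV$, where
$$V=\sum_t\bar r_t-\Big\|\Big(\sum_ty_t-C\Big)_+\Big\|_1=\min_{\mu\in\mathcal M}\sum_t\big[\bar r_t+\mu^\top(b_t-y_t)\big].$$

For every $\mu$ we have $\bar r_t-\mu^\top\bar y_t\le\phi(x_t,\mu)$, and at $\mu=\mu_t$ the gap is exactly $\varepsilon_t$. Let $R_j=\sum_{t\in I_j}\varepsilon_t$. Summing over blocks gives
$$\ell_j(\mu)\le\Lambda_{I_j}(\mu)-\Lambda_{I_j}(\nu_j)+R_j, \tag{8}$$
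$$V=\sum_j\Lambda_{I_j}(\nu_j)-R+\min_\mu\sum_j\ell_j(\mu). \tag{9}$$

Put $G_j=G+\sum_{t\in I_j}e_t$ and $Q=\sum_jn_j\psi(\nu_j)$. By (8), both sides of (2), and $\psi\ge0$,
$$(\ell_i(\nu_j))_+\le Kn_i\psi(\nu_j)+2G_i+R_i .$$
Substituting this into $S$ and using (4),
$$S=w\sum_{i<j\le J}\frac{n_jN_j}{N_{i+1}^2}(\ell_i(\nu_j))_+\le w\Big(2KQ+2\sum_iG_i+R\Big).$$
Since $7c_0w=1/(2K)$, we get $7c_0S\le Q+\sum_iG_i+R/2$.

The left side of (2) also gives
$$\sum_j\Lambda_{I_j}(\nu_j)\ge\Lambda_{[1,T]}(\mu^\circ)+Q-\sum_jG_j .$$
Insert these two bounds and Lemma 1 into (9). The term $Q$ cancels, leaving
$$V\ge\Lambda_{[1,T]}(\mu^\circ)-\frac32R-2\sum_te_t-2(J+1)G-M .$$

Given the covariates, $\mu^\circ$ is fixed and the $\xi_t$ have mean zero. By (1), $\mathbb E\Lambda_{[1,T]}(\mu^\circ)\ge\mathbb E\,\mathrm{OPT}$. The bound on $J+1$ in Lemma 1 finishes the proof. $\square$

**Two concentration facts.** Let $a=\sqrt{2(k+3)\log(4T)}$ and $\xi_I=\sum_{t\in I}\xi_t$. Apply the Azuma–Hoeffding inequality to $s^\top\xi_I$ for each $I$ and each $s\in\{\pm1\}^k$. With probability at least $1-1/T$,
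$$\|\xi_I\|_1\le a\sqrt{|I|}\qquad\text{for all } I. \tag{10}$$

Next fix a deterministic $\mu^\circ$. Let $\varphi_\mu=\phi(\cdot,\mu)-\phi(\cdot,\mu^\circ)$ and $u=\|\mu-\mu^\circ\|_\infty$. For $u>0$, the function $\frac12+\varphi_\mu/(2u)$ has values in $[0,1]$. Suppose the covariates have profile $\omega$, and apply Definition 1 to this function for each $I$ and each $\mu$ in the grid $\{0,1/T,\dots,1\}^k$.

Extend the bound to other $\mu$ by the Lipschitz property, using $\omega(|I|)\le4T$. With probability at least $1-1/T$,
$$\Big|\sum_{t\in I}\big(\varphi_\mu(X_t)-\mathbb E_P\varphi_\mu\big)\Big|\le2a\,\omega(|I|)\,u+10a\qquad\text{for all } I\text{ and }\mu. \tag{11}$$

Condition (2) always holds with $\psi=0$ and $G=4T$. We use that choice when (10) or (11) fails, which adds $O(1)$ to $\mathbb EG$. Below we may therefore assume these events.

**Proof of Corollary 1.**

(a) Let $P$ be the empirical distribution of the sequence, and let $\bar\lambda$ be as in Definition 2. Take a minimizer $\mu^\circ$ and $\psi=\bar\lambda-\bar\lambda(\mu^\circ)$. Then (2) holds with $e_t=0$ and $G=4\Delta+a\sqrt T$.

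(b) Make the same choices with $P=\frac1T\sum_tP_t$. By Hoeffding's inequality, (11) holds with $\omega(n)=4\sqrt n$ when each term is centered at its own mean. That mean differs from $\mathbb E_P\varphi_\mu$ by at most $e_t:=2L\,\mathcal W(P_t,P)$. So (2) holds with these $e_t$ and $G=O(a\sqrt T)$.

(c) Let $B_I=\sum_{t\in I}(b_t-y_t^*-\xi_t)$ and $\psi(\mu)=\frac\kappa2\|\mu-\mu^\circ\|_2^2$. Then
$$|(\mu-\mu^\circ)^\top B_I|\le|I|\psi(\mu)+\frac{\|B_I\|_2^2}{2\kappa|I|}.$$
By (10), condition (2) holds with $K=2K_0+1$, $e_t=0$ and $G=(\mathcal V+a^2)/\kappa$. $\square$

**Proof of Proposition 1.** Let $D_t=\mathbf 1\{p_t\le x_t\}$. While stock lasts, the policy sells at price $x_t$ when $x_t>\mu_t$. It makes no sale when $x_t<\mu_t$.

Suppose $\eta\le(qT)^{-1/2}$. Let $x_t$ alternate between $\frac12$ and $1$, starting with $\frac12$. We have $\mu_t<\frac12$ for $t\le1/\eta$, so all of the first $\lfloor\min(1/\eta,T/2)\rfloor$ customers are served. At least half of them pay $\frac12$, whereas OPT sells every unit at price one. The regret is at least $\sqrt{qT}/16$.

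Otherwise let $\epsilon=\min(\eta q/32,\frac14)$. Let $x_t=\epsilon$ in the first half of each cycle and $x_t=2\epsilon$ in the second half. Then $\mu_t\le2\epsilon+\eta/2\le1$ throughout. The update rule therefore limits the sales in each second half to
$$q/4+2\epsilon/\eta+1/2\le3q/8 .$$
The revenue is at most $\epsilon T/2+3\epsilon T/8$, while $\mathrm{OPT}=\epsilon T$. The regret is at least $\epsilon T/8\ge\sqrt{qT}/256$. $\square$

**Proof of Proposition 2.** Let $T'$ be the last selling period. After $T'$, continue Algorithm 1 with the fictitious data $y_t=b_t$. Lemma 1 still applies.

View $S$ as a sum over periods. By (5), the periods after $T'$ contribute at most $4w(T-T')$ to $S$, and hence at most $c_{\min}(T-T')/2$ to $7c_0S$. Treat the other periods as in the proof of Theorem 1, truncating the block that contains $T'$. For every $\mu\in\mathcal M$,
$$\sum_{t\le T'}\big[\bar r_t+\mu^\top(b_t-y_t)\big]\ge\Lambda_{[1,T']}(\mu^\circ)-\mathrm{Err}-\frac{c_{\min}}2(T-T'),$$
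where $\mathrm{Err}=\frac32R+2\sum_te_t+2(J+1)G+M$.

Take $\mu$ to be the coordinate vector of an exhausted resource, or zero if there is none. This gives
$$\sum_{t\le T'}\bar r_t\ge\Lambda_{[1,T']}(\mu^\circ)+\frac{c_{\min}}2(T-T')-\mathrm{Err}.$$
By the choice of units, $\phi(x_t,\mu^\circ)+b_t^\top\mu^\circ\le c_{\min}/2$ in every period. Optional stopping and (1) show that the first two terms on the right have expectation at least $\mathbb E\,\mathrm{OPT}$. The requests left unfilled in period $T'$ are worth at most one. $\square$

### A.2 Proofs for Section 4

**The profiles in Table 1.** All of these hold up to constant factors.

- Independent samples and random orders of a fixed list follow from Hoeffding's inequalities, with and without replacement.
- "Seasonal" means independent covariates whose laws have period $q$. The bias over an interval of length $n$ is at most $\min(n,q)$.
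- "Drift" means independent covariates whose laws are within total variation distance $\delta$ of $P$. The bias is at most $\delta n$.
- For a stationary Markov chain with mixing time $q$, a centered sum of $n$ bounded terms is sub-Gaussian with variance proxy $O(qn)$ (Paulin 2015).
- "Long memory" means that $X_t$ is a function of $Z_t$, where $(Z_t)$ is a stationary standard Gaussian sequence with correlations $O(t^{2H-2})$. The covariance matrix of $n$ consecutive terms has norm $r=O(n^{2H-1})$. Chen, Dafnis and Paouris (2015) show that $\mathbb E\prod_tf_t(Z_t)\le\prod_t(\mathbb Ef_t(Z_t)^r)^{1/r}$ for nonnegative $f_t$. Applying this to exponentials, together with Hoeffding's lemma, gives variance proxy $O(nr)=O(n^{2H})$.

**Proof of Theorem 2.**

*Step 1: demand.* Let $\chi$ be convex and nondecreasing on $[0,\frac12]$. Suppose $\chi(0)=0$ and that its left derivative at $\frac12$ is $\zeta\le\frac14$. Define
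$$\phi_{\mathsf F}(\mu)=2\chi(|\mu-\tfrac12|)-2\chi(\tfrac12)+2\zeta(1-\mu).$$
This function is convex, has slopes in $[-4\zeta,0]$, and vanishes at $\mu=1$.

Let $\mathcal P=[0,1]$. There are three covariate values. Type $\mathsf U$ has demand one at every price, and type $\mathsf O$ has demand zero. Type $\mathsf F$ has the nonincreasing demand
$$\bar D(\mathsf F,p)=\min\Big\{1,\ \inf_{0\le\mu<p}\frac{\phi_{\mathsf F}(\mu)}{p-\mu}\Big\}.$$

For $y\in[0,4\zeta]$, put $r(y)=\min_\mu\{\phi_{\mathsf F}(\mu)+\mu y\}\in[0,y]$. For $y>0$, the demand of type $\mathsf F$ at the price $r(y)/y$ is at least $y$. So $y$ units can be sold for $r(y)$. By conjugacy $\phi(\mathsf F,\cdot)\ge\phi_{\mathsf F}$, and the reverse inequality holds by construction.

Take $P(\mathsf F)=\frac12$, $P(\mathsf U)=P(\mathsf O)=\frac14$ and $C=(\zeta+\frac14)T$. Then
$$\bar\lambda(\mu)=\bar\lambda(\tfrac12)+\chi(|\mu-\tfrac12|).$$

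*Step 2: covariates.* Let $n\le T/2$ be a positive multiple of 4. Let $s$ be an integer with
$$0\le s\le\min\{n/4,\ \omega(n)/2,\ \zeta T\}.$$
Odd periods have type $\mathsf F$. In the first $T-n$ periods, the even periods alternate between $\mathsf U$ and $\mathsf O$. In the last $n$ periods of sequence $\pm$, exactly $n/4\pm s$ of the even periods have type $\mathsf U$, spread as evenly as possible. The other even periods have type $\mathsf O$.

On any interval $I$, the count of each type differs from its mean under $P$ by at most
$$2+s\min(|I|,n)/n\le\omega(|I|).$$
The three deviations sum to zero, so the same bound holds for the sum of any $[0,1]$-valued function. Since $2e^{-1/2}>1$, both sequences have profile $\omega$.

*Step 3: regret.* Fix a policy. Let $Y$ be its expected sales in the first $T-n$ periods, minus $(T-n)C/T$. This number is the same for both sequences.

By the argument for (1), the expected revenue in those periods is at most $(T-n)\bar\lambda(\frac12)+Y/2$. In the last $n$ periods of sequence $\pm$, it is at most
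$$n\bar\lambda(\mu)\pm s(1-\mu)-\mu Y\qquad\text{for any }\mu\in[0,1].$$
Choose $\mu=\frac12\pm v$ with $v\in[0,\frac12]$ and average over the two sequences. The terms in $Y$ cancel, and the average revenue is at most $T\bar\lambda(\frac12)+n\chi(v)-sv$.

A seller who knows the sequence can serve every $\mathsf U$ at price one and sell $2\zeta\mp2s/T$ units to each $\mathsf F$. This uses exactly $C$ units and earns
$$\frac T4\pm s+\frac T2\,r\Big(2\zeta\mp\frac{2s}T\Big)=\min_\mu\{T\bar\lambda(\mu)\pm s(1-\mu)\}.$$
The average regret over the two sequences is therefore at least
$$\max_{0\le v\le1/2}\{sv-n\chi(v)\}-\max_{0\le v\le1/2}\{sv-T\chi(v)\}. \tag{12}$$

*Step 4: part (a).* Let $(n_0,u_0)$ attain $\Gamma_0=\Gamma(\omega/32,h)$. The claim is trivial unless $\Gamma_0\ge1$, which we now assume. Put $\delta=\omega(n_0)/(32n_0)\le\frac18$. Then $h(u_0)\le\delta u_0$, $\Gamma_0\le\delta n_0u_0$ and $n_0\ge8$. Choose
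$$n=4\lfloor n_0/8\rfloor\in[n_0/4,\,n_0/2],\qquad s=\lfloor2\delta n\rfloor,\qquad \chi(v)=\delta v+\tfrac18(v-u_0/2)_+ .$$

Since $h$ is convex and $\frac18$-Lipschitz, $\chi\ge h$ on $[0,\frac12]$. So the instance has growth $h$. The conditions of Step 2 hold because $\delta\le\zeta\le\frac14$, $s\le\delta T$ and $s\le\omega(n)/16$.

The second maximum in (12) is zero, since $s\le\delta T$. Taking $v=u_0/2$ in the first gives regret at least
$$(\delta n-1)u_0/2\ge\Gamma_0/8-1/2 .$$

*Step 5: part (b).* Take $\chi(v)=\kappa v^2$ with $\kappa\le\frac18$, so that $\zeta=\kappa$ and $\phi_{\mathsf F}(\mu)=2\kappa(1-\mu)^2$. The linear demand $8\kappa(1-p)$ has the same $\phi_{\mathsf F}$ and the same $r$, so we may use it for type $\mathsf F$. Encode $\mathsf F,\mathsf U,\mathsf O$ as $(1,0),(0,1),(0,0)$. Demand is then $8\kappa x_1(1-p)+x_2$, a linear model.

Let $s=\lfloor\omega(n)/32\rfloor$. Whenever $s\le\kappa n$, expression (12) equals
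$$\frac{s^2}{4\kappa}\Big(\frac1n-\frac1T\Big)\ge\frac{s^2}{8\kappa n}.$$
With $\kappa=\omega(n)/(32n)$ this is $\Omega(\omega(n))-O(1)$. With $\kappa=\frac18$ it is $\Omega(\omega(n)^2/n)-O(1)$.

Finally, for any $8\le n_0\le T$, the choice $n=4\lfloor n_0/8\rfloor$ has $\omega(n)\ge\omega(n_0)/4$. Values $n_0<8$ contribute only $O(1)$. This proves both claims. $\square$

**Proof of Theorem 3.** Let $\mu^\circ$ be as in Definition 2, and let $\bar\psi=\bar\lambda-\bar\lambda(\mu^\circ)$. Write $u=\|\mu-\mu^\circ\|_\infty$. On the events (10) and (11),
$$\big|\Lambda_I(\mu)-\Lambda_I(\mu^\circ)-|I|\bar\psi(\mu)\big|\le3a\,\omega(|I|)\,u+10a\le\tfrac12|I|\,h(u)+\tfrac12\Gamma(6a\omega,h)+10a .$$
Since $h(u)\le\bar\psi(\mu)$, condition (2) holds with
$$\psi=\bar\psi/2,\qquad K=3,\qquad e_t=0,\qquad G=\tfrac12\Gamma(6a\omega,h)+10a .$$
Now apply Theorem 1. $\square$

### A.3 Proof for Section 5

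**Proof of Proposition 3.** The learner keeps an estimate $\hat\theta_t$ in the ball of radius $\bar\theta$, starting from $\hat\theta_1=0$. Let
$$z_t=(x_t,p_tx_t),\qquad \Sigma_t=\mathrm{Id}+\sum_{s\le t}z_sz_s^\top,\qquad \delta_t=g(z_t^\top\hat\theta_t)-D_t .$$
The next estimate $\hat\theta_{t+1}$ is the projection of $\hat\theta_t-\underline g^{-1}\delta_t\Sigma_t^{-1}z_t$ onto the ball, in the $\Sigma_t$-norm.

*Estimation.* Write $u_t(p)=(x_t,px_t)^\top(\hat\theta_t-\theta^*)$. Projection does not increase the distance to $\theta^*$, so
$$\|\hat\theta_{t+1}-\theta^*\|_{\Sigma_t}^2\le\|\hat\theta_t-\theta^*\|_{\Sigma_{t-1}}^2+u_t(p_t)^2-\frac2{\underline g}u_t(p_t)\delta_t+\frac{\delta_t^2}{\underline g^2}\|z_t\|^2_{\Sigma_t^{-1}} .$$
The conditional mean of $u_t(p_t)\delta_t$ is at least $\underline g\,u_t(p_t)^2$, and $|\delta_t|\le1+2\bar g\bar\theta$. Also $\sum_t\|z_t\|^2_{\Sigma_t^{-1}}\le\log\det\Sigma_T\le2d\log(1+T)$. Summing over $t$,
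$$\sum_t\mathbb E\,u_t(p_t)^2\le B:=\bar\theta^2+2d\,\underline g^{-2}(1+2\bar g\bar\theta)^2\log(1+T).$$

*Pricing.* Restrict prices to $[\max(\underline p,\mu_t),1]$, which contains a maximizer of the true margin. Let $\hat p$ maximize the estimated margin
$$\hat f(p)=(p-\mu_t)\,g\big((x_t,px_t)^\top\hat\theta_t\big).$$
Set $\gamma=\sqrt{T/B}/\bar g$ and $W(p)=1+\gamma(\hat f(\hat p)-\hat f(p))$. Let $p'$ maximize $(p-\hat p)^2/W(p)$. The learner posts $p'$ with probability $\pi=1/(2W(p'))\le\frac12$, and posts $\hat p$ otherwise.

Let $E_t=\pi u_t(p')^2+(1-\pi)u_t(\hat p)^2$, the conditional mean of $u_t(p_t)^2$. Then $u_t(\hat p)^2\le2E_t$. Since $u_t$ is affine in $p$, the choice of $p'$ gives
$$(u_t(p)-u_t(\hat p))^2\le2\pi W(p)\,(u_t(p')-u_t(\hat p))^2\le4W(p)E_t .$$
Hence $|u_t(p)|\le4\sqrt{W(p)E_t}$ for every allowed price $p$.

The true margin differs from $\hat f$ by at most $\bar g|u_t|$. At any allowed price it is therefore at most
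$$\hat f(p)+4\bar g\sqrt{W(p)E_t}\le\hat f(p)+\frac{W(p)}\gamma+4\gamma\bar g^2E_t=\hat f(\hat p)+\frac1\gamma+4\gamma\bar g^2E_t .$$
The learner's conditional expected margin is at least
$$\hat f(\hat p)-\frac1{2\gamma}-\bar g\sqrt{E_t}\ge\hat f(\hat p)-\frac1\gamma-\frac{\gamma\bar g^2E_t}2 .$$
Subtracting and summing gives $\mathbb ER\le2T/\gamma+5\gamma\bar g^2B=7\bar g\sqrt{TB}$. $\square$
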